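# Incentivizing Recourse through Uniform Auditing: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An applicant facing an automated decision can improve their features (recourse) or misreport them (manipulation). Estornell, Chen, Das, Liu and Vorobeychik showed that auditing all accepted reports at the same rate is optimal, whether the principal values recourse or its own utility. We give a short proof that covers both principals at once, using one count of the expected number of audits and one monotonicity observation. It applies to arbitrary feature distributions, recourse costs and agent utilities. It also applies to every symmetric strategy profile, including the most manipulative equilibrium used in the original statement. Separately, we consider letting that equilibrium vary with the policy being evaluated. This variant of the theorem is false, and we prove two replacements for it.

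## 1 Introduction

Telling rejected applicants how to qualify also tells them what to claim. A lender who publishes such advice therefore needs to check applications, and it can usually afford to check only a few. Estornell *et al.* [2023] ask how those checks should be allocated. Their main result (their Theorems 2 and 3) is that the principal should spread them evenly over the accepted reports.

Their argument first classifies best responses in two lemmas, then proves a theorem that transfers optimality between equilibria. It next rewrites deterrence as a threshold inequality and argues that the resulting max-min problem is solved by equalizing audit probabilities. A further reduction handles the principal's utility. The published text sketches these steps and defers the full proofs to a supplement, which we have not seen.

**Model:** A principal announces an audit policy with budget $B$. Each of $n$ independent agents then stays as they are, pays for recourse, or lies. An audited liar is rejected and fined.

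**Contributions:** We prove the main result without optimizing over policies. On every set of reports, uniform auditing spends as much on the accepted reports as any policy can. Taking expectations shows that every policy leaves a lie at least as safe as under uniform auditing (Lemma 1). Both objectives improve, agent by agent, as the safest lie becomes riskier (Theorem 1). The argument needs no equilibrium analysis, no equalization step and no reduction of one objective to the other. It invokes no outside result.

Like the original statement, Theorem 1 compares policies against a given profile of reports. Section 5, which the proof does not need, evaluates each policy at its own equilibria. There, uniform auditing is optimal under best-case selection, and under worst-case selection in finite games with mixed strategies. It can fail to be optimal under worst-case selection among pure equilibria.

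## 2 Related Work

**Recourse and Strategic Classification** The model of Estornell *et al.* [2023] combines actionable recourse [Ustun *et al.*, 2019] with strategic classification [Hardt *et al.*, 2016]. We take two ideas from their proof sketches: the least audited accepted report governs deterrence, and manipulators cost the principal while honest agents do not. Ebrahimi and Franceschetti [2026] study a different design problem, in which audit rates are attached to individual features.

**Auditing Theory** Audit games with fines appear in [Blocki *et al.*, 2013]. Estornell *et al.* [2021] show that a uniform policy minimizes the gain from lying when all other agents are truthful. Their sketch perturbs audit weights for discrete types and notes that continuous types need different technical details. Das *et al.* [2026] minimize the incentive to misreport by water-filling, for a continuum of agents with finitely many types, and recover uniform auditing as a special case.

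The count we use instead is a standard device in auction theory. It is the easy direction of the feasibility condition for reduced-form auctions [Border, 1991], with audits in place of goods. Erlanson and Kleiner [2024] apply such conditions to limited verification capacity. Our contribution is to observe that this easy direction is enough for the present theorem.

**Multiple Equilibria** Widespread violation dilutes a fixed enforcement capacity, which can produce several equilibria [Bond and Hagerty, 2010; Chassang *et al.*, 2020]. Das *et al.* [2026] eliminate unwanted equilibria with audits that depend on the reports. Our counterexample in Section 5 has a similar flavor.

## 3 Model

Consider a lender who can verify ten of a hundred acceptable applications. Extra scrutiny for some of them leaves less for the others, and a liar may copy whichever kind is checked least. The complication is that the liar must choose before seeing the other applications.

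Formally, $n$ agents have features drawn independently from a distribution $\mathcal D$ on $\mathcal X\subset\mathbb R^d$. As in the original paper, we take functions to be measurable, the principal's expected utility to be defined, and optimal recourse actions to be attained.

**Prediction function** Selecting an agent with true features $x$ is worth $f(x)$ to the principal. A report is *accepted* if it lies in the nonempty set $S=\{x:f(x)\ge0\}$. We write $\hat y$ for the indicator of $S$.

**Principal's Actions: Auditing** An audit reveals whether a report is false. An agent who is caught is not selected and pays a fine $C\ge 0$.

**Definition 1. (Audit Policy)** *Given the multiset of reports $Z'=\{z'_1,\dots,z'_n\}$, a policy $\alpha$ audits agent $i$ with probability $\alpha(z'_i;Z')$, where $\sum_i\alpha(z'_i;Z')\le B$ for every $Z'$. Let $K$ be the number of accepted reports. The* uniform *policy $\alpha^*$ audits each accepted report with probability $\min\{1,B/K\}$ and audits nothing else.*

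The cap at 1 is implicit in the original formula $B/K$.

**Agents' Actions: Recourse and Manipulation** Selection is worth $u_a(z)\ge0$ to an agent with true features $z$. We assume $u_a+C>0$, as does the original argument, which divides by this quantity. An agent can reach the features in a set $A(x)\ni x$ at cost $c_R(x,\cdot)\ge0$, with $c_R(x,x)=0$. Optimal recourse $x_R$ attains

$$U_R(x)=\max_{z\in A(x)\cap S}\big(u_a(z)-c_R(x,z)\big),$$

and $U_R(x)=-\infty$ if no recourse exists.

A *profile* $g$ is any rule, possibly randomized, that all agents follow independently. It makes the reports i.i.d. Against $g$, an agent who reports $r$ is audited with probability

$$q(r)=\mathbb E\,\alpha\big(r;\{r,z'_2,\dots,z'_n\}\big).$$

As in Definition 4 of the original paper, an agent's final true features are $z\in\{x,x_R\}$. Reporting $z'$ then pays

$$u_a(z)\hat y(z')-c_R(x,z)-\mathbb I[z'\ne z]\,q(z')\big(u_a(z)\hat y(z')+C\big).$$

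If $z\in S$ or $z'\notin S$, reporting $z$ pays at least as much, and we take the agent to do so. This leaves two kinds of action.

- *Be truthful*, with or without recourse. Fix a best truthful action. Let $H(x)$ be its payoff to the agent and $v(x)=f(z)\hat y(z)\ge0$ its value to the principal. Neither depends on $\alpha$ or $g$.
- *Manipulate*, by keeping $x\notin S$ and submitting a least audited report in $S$.

A manipulator is therefore caught with probability

$$p(\alpha,g)=\inf_{r\in S}q(r),$$

which we call the *exposure*. At exposure $p$, manipulation pays

$$U_M(x,p)=u_a(x)-p\,\big(u_a(x)+C\big).$$

An agent with $x\notin S$ manipulates if $U_M(x,p)>H(x)$ and is truthful if $U_M(x,p)<H(x)$. Each type may break ties in any fixed way. The original paper takes the infimum to be attained. If it is not, we use the same formulas.

**Definition 2.** *A profile $g$ is an* equilibrium *of $\alpha$ if it prescribes a best response to $(\alpha,g)$ for every $x$. Unless we say otherwise, equilibria are pure and obey the fixed tie rule. An equilibrium with the largest probability of manipulation is denoted $g_{\max}$.*

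## 4 Optimal Auditing

We first show that no policy exposes a liar more than uniform auditing does.

**Lemma 1.** *For every policy $\alpha$ and profile $g$, we have $p(\alpha,g)\le p(\alpha^*,g)$.*

*Proof.* Let $s$ be the probability that a report is accepted under $g$. Given their own report, agent $i$ is audited with probability $q(z'_i)$, which is at least $p(\alpha,g)$ when $z'_i\in S$. Counting the audits of accepted reports gives

$$n\,s\,p(\alpha,g)\;\le\;\mathbb E\sum_{i:\,z'_i\in S}\alpha(z'_i;Z')\;\le\;\mathbb E\min\{B,K\}.$$

For $\alpha^*$ both inequalities are equalities, because $q$ is constant on $S$ and the sum equals $\min\{B,K\}$. This proves the lemma if $s>0$. If $s=0$, a liar's report is almost surely the only accepted one. Then $\alpha^*$ audits it with probability $\min\{1,B\}$, which no policy can exceed. □

The two objectives depend on the policy only through $p=p(\alpha,g)$.

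**Definition 3. (Recourse-Maximizing Principal)** *This principal maximizes*

$$\mathrm{Rec}(\alpha,g)=\mathbb P_{x\sim\mathcal D}\big(U_R(x)\ge U_M(x,p)\big).$$

**Definition 4. (Utility-Maximizing Principal)** *This principal maximizes $\mathrm{Util}(\alpha,g)=\mathbb E_{x\sim\mathcal D}\,w(x,p)$, where*

$$w(x,p)=\begin{cases}(1-p)f(x)&\text{if $x$ manipulates at exposure $p$,}\\ v(x)&\text{otherwise.}\end{cases}$$

These are objectives (5) and (6) of the original paper. Its formula (6) prints the audit probability where the probability of escaping an audit is meant. We follow its text, in which a caught agent is rejected.

**Theorem 1** (Estornell *et al.* [2023], Theorems 2 and 3)**.** *For all $\mathcal D$, $c_R$, $u_a$, $B$ and $C$, and for every profile $g$, in particular $g_{\max}$, the uniform policy maximizes both $\mathrm{Rec}(\cdot,g)$ and $\mathrm{Util}(\cdot,g)$.*

*Proof.* By Lemma 1, it suffices to show that each type's contribution to each objective is nondecreasing in $p$. Fix $x$ and let $p$ rise. Then $U_M(x,p)$ strictly falls, while $U_R(x)$ and $H(x)$ stay fixed. So once $U_R(x)\ge U_M(x,p)$ holds, it continues to hold, which settles Rec.

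Likewise, $x$ manipulates only on an initial, possibly empty, interval of values of $p$. On that interval $w(x,p)=(1-p)f(x)$ is nondecreasing and at most $0$, since a manipulator has $f(x)<0$. Beyond it, $w(x,p)$ is the constant $v(x)\ge0$. This settles Util. □

**Remark:** *The recourse claim holds for any acceptance threshold, since its proof does not use $f$. The utility claim uses two features of the original setting, and it is false without either one.*

*(1) The threshold is zero, as the original proof also requires. Suppose instead that it is $\theta>0$, and that all agents have $0<f(x)<\theta$, positive $u_a$ and no recourse. Then the principal profits from every lie and does best by never auditing.*

*(2) A liar does not first move to another rejected point $z$. Such a move never improves on the actions above if $u_a(z)-c_R(x,z)\le u_a(x)$, for example if $u_a$ is constant. In general it can. Take $n=2$, $B=1$, $C=0$ and a single type with $u_a(x)=1$ and $f(x)=-10$. Let its only move cost $3/2$ and lead to $u_a(z)=3$ and $f(z)=-1$. When everyone lies, uniform auditing gives $p=1/2$, nobody moves, and the principal earns $-5$ per agent. With no audits, everyone moves before lying and the principal earns $-1$.*

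## 5 Auditing With Multiple Equilibria

We now let the profile adjust to the policy. Write $s_g$ for the probability of an accepted report under $g$, and set

$$h(s)=\mathbb E\min\Big\{1,\frac{B}{1+N}\Big\},\qquad N\sim\mathrm{Binomial}(n-1,s).$$

The function $h$ is nonincreasing, and Lemma 1 reads

$$p(\alpha,g)\le p(\alpha^*,g)=h(s_g).\tag{1}$$

**Theorem 2.** *The uniform policy has an equilibrium $g^*$ such that, for every policy $\alpha$ and every equilibrium $g$ of $\alpha$, both objectives are at least as large at $(\alpha^*,g^*)$ as at $(\alpha,g)$.*

*Proof.* Let $s(t)$ be the probability of an accepted report when agents respond to exposure $t$. Raising $t$ only turns manipulators, whose reports are accepted, into truthful agents. Hence $s(t)$ is nonincreasing, and $\Phi(t)=h(s(t))$ is a nondecreasing map from $[0,1]$ to itself.

Following Tarski [1955], let $T=\{t:t\le\Phi(t)\}$, which contains $0$, and let $p^*=\sup T$. Every $t\in T$ satisfies $t\le\Phi(t)\le\Phi(p^*)$, so $p^*\le\Phi(p^*)$. Applying $\Phi$ shows that $\Phi(p^*)\in T$, so $\Phi(p^*)=p^*$. Responding to $p^*$, with any fixed accepted report as the lie, is therefore an equilibrium $g^*$ of $\alpha^*$.

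If $g$ is an equilibrium of $\alpha$ with exposure $p$, then $s_g=s(p)$, and (1) gives $p\in T$. Thus $p\le p^*$. The monotonicity shown in the proof of Theorem 1 completes the argument. □

In particular, if all equilibria of $\alpha^*$ have the same exposure, uniform auditing is optimal however equilibria are selected. Without that assumption, we have the following worst-case guarantee. Here agents may mix freely among best responses, and Util denotes the principal's expected gain per agent.

**Theorem 3.** *Let $\mathcal X$ be finite and allow mixed equilibria. For every equilibrium $g^*$ of $\alpha^*$, every policy $\alpha$ has an equilibrium $g$ such that neither objective is larger at $(\alpha,g)$ than at $(\alpha^*,g^*)$. Thus $\alpha^*$ is optimal when each policy is judged by its worst equilibrium.*

*Proof.* Restrict the game under $\alpha$ as follows. Each agent privately draws an action from $g^*(x)$. The agent may keep that action if it is truthful, and may manipulate with any accepted report if $x\notin S$. Nothing else is allowed. Every finite symmetric game has a symmetric mixed equilibrium [Nash, 1951]. Let $g$ be one, and assign unrestricted best responses to types of probability zero.

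Whenever the drawn report is accepted, so is the submitted one. Hence $s_g\ge s_{g^*}$, and (1) gives

$$p:=p(\alpha,g)\le h(s_g)\le h(s_{g^*})=:p^*.$$

An agent who drew a truthful action can still earn $H(x)$. An agent who drew a manipulation has $U_M(x,p)\ge U_M(x,p^*)\ge H(x)$. So the restriction costs no agent anything, and $g$ is an equilibrium of the unrestricted game.

Since $p\le p^*$, Rec is no larger. For Util, each agent either keeps a truthful action or manipulates. In the second case the principal receives $(1-p)f(x)\le(1-p^*)f(x)\le0$, which is at most the value of the drawn action under $(\alpha^*,g^*)$. □

Neither hypothesis of Theorem 3 can be dropped.

**Theorem 4.** *If each policy is evaluated at its own $g_{\max}$, uniform auditing can be strictly suboptimal for both objectives. This occurs with finite $\mathcal X$ and pure equilibria, and with countable $\mathcal X$ and mixed equilibria.*

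*Proof.* Let $n=2$, $B=C=1$ and $u_a\equiv2$, so that $U_M=2-3p$. Let $S=\{1,2,3\}$, with $f=1$ on $S$. There are two equally likely types $x_1$ and $x_2$, both with $f=-1$. Each can move only to the point $1$, at costs $7/4$ and $4$ respectively. Thus $U_R(x_1)=1/4$ and $U_R(x_2)=-2$.

Under $\alpha^*$, if everyone manipulates then $p=1/2$ and $U_M=1/2>1/4$. This profile is therefore $g_{\max}$, and it gives $\mathrm{Rec}=0$ and $\mathrm{Util}=-1/2$.

Let $\alpha$ agree with $\alpha^*$, except that it audits two *distinct* accepted reports with probability $2/5$ each. A pure profile leaves some accepted report unused by both types. A manipulator's report is matched by the other agent with probability at least $1/2$, so switching to the unused report is strictly safer. Hence nobody manipulates in a pure equilibrium of $\alpha$.

In the only remaining candidate, $x_1$ takes recourse and $x_2$ stays put. Its exposure is $\frac12\cdot1+\frac12\cdot\frac25=\frac7{10}$, so $U_M=-1/10<0$ and it is an equilibrium. It gives $\mathrm{Rec}=\mathrm{Util}=1/2$.

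For the second claim, take $S=\{1,2,3,\dots\}$ and lower the audit probability to $2/5$ only for the *larger* of two distinct accepted reports. If manipulators use $r$ with positive probability, then $r+1$ is strictly safer. So no mixed equilibrium of $\alpha$ involves manipulation. The other calculations are unchanged. □

## 6 Conclusion

The optimality of uniform auditing follows from two facts. The safest lie is audited no more often than the average accepted report, and both principals gain when the safest lie becomes riskier. These facts prove the theorem of Estornell *et al.* [2023] against every symmetric profile. The same count settles the comparison of best equilibria, and of worst mixed equilibria in finite games. Outside those cases, a nonuniform policy can do better by eliminating the equilibria in which agents lie.

## References

[Blocki *et al.*, 2013] Jeremiah Blocki, Nicolas Christin, Anupam Datta, Ariel D. Procaccia, and Arunesh Sinha. Audit games. arXiv:1303.0356, 2013.

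[Bond and Hagerty, 2010] Philip Bond and Kathleen Hagerty. Preventing crime waves. *American Economic Journal: Microeconomics*, 2(3), 2010.

[Border, 1991] Kim C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4):1175–1187, 1991.

[Chassang *et al.*, 2020] Sylvain Chassang, Lucia Del Carpio, and Samuel Kapon. Making the most of limited government capacity: Theory and experiment. Working Paper 278, Griswold Center for Economic Policy Studies, Princeton University, 2020.

[Das *et al.*, 2026] Sanmay Das, Fang-Yi Yu, and Yuang Zhang. Optimally auditing adversarial agents. arXiv:2604.25085, 2026.

[Ebrahimi and Franceschetti, 2026] Raman Ebrahimi and Massimo Franceschetti. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534, 2026.

[Erlanson and Kleiner, 2024] Albin Erlanson and Andreas Kleiner. Optimal allocations with capacity constrained verification. arXiv:2409.02031, 2024.

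[Estornell *et al.*, 2021] Andrew Estornell, Sanmay Das, and Yevgeniy Vorobeychik. Incentivizing truthfulness through audits in strategic classification. In *AAAI*, pages 5347–5354, 2021.

[Estornell *et al.*, 2023] Andrew Estornell, Yatong Chen, Sanmay Das, Yang Liu, and Yevgeniy Vorobeychik. Incentivizing recourse through auditing in strategic classification. In *IJCAI*, pages 400–408, 2023.

[Hardt *et al.*, 2016] Moritz Hardt, Nimrod Megiddo, Christos Papadimitriou, and Mary Wootters. Strategic classification. In *ITCS*, pages 111–122, 2016.

[Nash, 1951] John Nash. Non-cooperative games. *Annals of Mathematics*, 54(2):286–295, 1951.

[Tarski, 1955] Alfred Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5(2):285–309, 1955.

[Ustun *et al.*, 2019] Berk Ustun, Alexander Spangher, and Yang Liu. Actionable recourse in linear classification. In *Conference on Fairness, Accountability, and Transparency*, pages 10–19, 2019.
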